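\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\journal{arXiv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\leq_{\rm st}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\claim}[2]{\vspace{0.1in}\noindent{\bf #1.} {\em #2}\vspace{0.1in}}
\newcommand{\pf}[1]{\vspace{0.15in}\noindent{\bf Proof of #1}\\[0.1in]}
\begin{document}

\begin{frontmatter}

\title{Two-sample empirical likelihood for estimating equations without a rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The chi-square calibration of the two-sample empirical likelihood rests on a rank condition for the Jacobian of the estimating equations. We determine what remains without this condition in two settings. For linear instrumental variable equations that are homoscedastic within each sample and satisfy moment and non-degeneracy bounds, the usual calibration is asymptotically valid, uniformly in the strength of identification. This holds for every linear contrast, in every fixed dimension, and with unrelated covariance matrices in the two samples. It follows from a Gaussian inequality that extends the subvector Anderson--Rubin bound from one Kronecker product covariance to a sum of two. The corresponding statement for three samples is false. For just-determined nonlinear equations whose roots are isolated and have non-zero degree, we find, under standard empirical process conditions, the exact worst-case limiting coverage for the difference. At the nominal 95\% level it is 93.8\% in one dimension and 88.2\% in two.
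\end{abstract}

\end{frontmatter}

\section{Introduction}

In a two-sample problem, independent samples from two populations are used to compare a parameter of one with that of the other. As in the Behrens--Fisher problem, the populations may differ in other respects too. Empirical likelihood (Owen, 1990, 2001) handles such differences automatically, and it applies to parameters defined by estimating equations (Qin and Lawless, 1994). Two-sample versions were studied by Qin and Zhao (2000) for scalar parameters and by Zi et al.\ (2012) for linear models. Tsao and Wu (2014) considered general estimating equations and proposed corrections aimed at the undercoverage of the confidence regions.

The conditions of Tsao and Wu (2014) do not restrict the rank of the Jacobian of the estimating equations. With one sample no restriction is needed, because coverage depends only on the estimating function at the true value. With two samples, the likelihood for the difference is maximized over a nuisance parameter. The standard argument for the chi-square limit then needs a Jacobian of full rank. Rank failure or near failure occurs with weak instruments, with ratios that have small denominators, and with quantiles where the density vanishes. This paper asks what coverage the two-sample empirical likelihood has in such cases.

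The closest earlier work is on weak identification. Guggenberger and Smith (2005) allow weak identification in empirical likelihood tests when the parameters that are profiled out are strongly identified. Otherwise one can use projection (Dufour and Taamouti, 2005), which subtracts no degrees of freedom. One can also change the procedure, through two-step methods (Chaudhuri and Zivot, 2011; Andrews, 2017) or curvature bounds (Andrews and Mikusheva, 2016). Guggenberger et al.\ (2012) proved that in one homoscedastic linear model the profiled Anderson--Rubin statistic needs no change: it is bounded by the usual chi-square variable, however weak the identification. This result was refined by Guggenberger et al.\ (2019) and Hoekstra and Windmeijer (2026), and extended to approximate Kronecker product covariances by Guggenberger et al.\ (2024). It fails for general covariances (Lee, 2015). These results do not cover two homoscedastic samples with unequal error covariances, whose joint covariance is a sum of two Kronecker products.

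In Section 2, we prove that the chi-square bound holds for such a sum, with any number of nuisance parameters. We deduce that for linear equations, homoscedastic within each sample and subject to moment and non-degeneracy bounds, the two-sample empirical likelihood is uniformly asymptotically valid with its usual critical value. We also show that two is the largest number of samples for which this is true. In Section 3, we turn to just-determined nonlinear equations, where the usual critical value can fail. We replace the rank condition by a topological one and, under standard empirical process conditions, find the least favourable limiting distribution in every dimension. Section 4 applies the results to the comparison of two regression models and of two quantiles.

All proofs are given in the Appendix.

\section{Two-sample empirical likelihood for linear estimating equations}

For $a=1,2$, let $X_{a1},\dots,X_{an_a}$ be a random sample from population $a$, the two samples being independent. Let $g$ be a $q$-dimensional estimating function with $E\{g(X_{a1},\theta_{a0})\}=0$, where $\theta_{a0}\in\R^p$ and $p\leq q$. The one-sample empirical log-likelihood ratios are
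\[
l_a(\theta)=-2\sup\Big\{\sum_i\log(n_ap_i):\ p_i\geq0,\ \sum_ip_i=1,\ \sum_ip_ig(X_{ai},\theta)=0\Big\},
\]
with $l_a(\theta)=+\infty$ if there are no such weights. Let $H=(H_1,H_2)$ be an $r\times2p$ matrix of rank $r\geq1$. The two-sample original empirical likelihood (OEL) for the contrast $\pi_0=H_1\theta_{10}+H_2\theta_{20}$ is
\begin{equation}
l(\pi)=\inf\{l_1(\theta_1)+l_2(\theta_2):\ H_1\theta_1+H_2\theta_2=\pi\}. \label{oel}
\end{equation}
The confidence region is $\{\pi:l(\pi)\leq c\}$. For $H=(-I,I)$, (\ref{oel}) is the OEL of Tsao and Wu (2014) for the difference $\theta_{20}-\theta_{10}$. There are $2q$ equations and $2p-r$ nuisance parameters, so the usual number of degrees of freedom is
\[
\nu=2q-2p+r.
\]
The dimensions are fixed throughout. Limits are taken as $\min(n_1,n_2)\to\infty$, with no restriction on $n_1/n_2$. We write $\st$ for stochastic order, and $A\succeq B$ if $A-B$ is positive semi-definite.

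In this section an observation is $X=(y,x,z)\in\R\times\R^p\times\R^q$, and
\begin{equation}
g(X,\theta)=z(y-x^T\theta). \label{lin}
\end{equation}
For a population with true value $\theta_0$, define
\[
\varepsilon=y-x^T\theta_0,\qquad \Pi=\{E(zz^T)\}^{-1}E(zx^T),\qquad u=\begin{pmatrix}\varepsilon\\ x-\Pi^Tz\end{pmatrix}.
\]
We fix a constant $K$ and use three conditions.\vspace{0.1in}

{\em Condition 1.} $E(z\varepsilon)=0$ and $E(\|z\|^6+\|x\|^6+\varepsilon^6)\leq K$.

{\em Condition 2.} $E(zz^T)\succeq K^{-1}I$, and $E\{zz^T(t\varepsilon+x^T\delta)^2\}\succeq K^{-1}I$ whenever $t^2+\|\delta\|^2=1$.

{\em Condition 3.} $E(uu^T\otimes zz^T)=\Sigma\otimes A$ for some positive semi-definite matrices $\Sigma$ and $A$ of orders $p+1$ and $q$.\vspace{0.1in}

Condition 2 keeps the second moment matrix of $g$ non-singular at every $\theta$, including at infinity. The Jacobian $-E(zx^T)$ may have any rank and may be zero. Condition 3 holds if $E(uu^T\mid z)$ is constant, and it always holds if $q=1$. The matrices $\Pi$, $\Sigma$ and $A$ may all differ between the two populations.

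Our first lemma is a uniform version of the quadratic approximation of Owen (1990).

\claim{Lemma 1}{For any $C>0$ and $\epsilon>0$ there is an $\eta>0$ with the following property. Let $g_1,\dots,g_n\in\R^q$, $n\geq1/\eta$, have average $\bar g$, and let $l$ be their empirical log-likelihood ratio for mean zero. Suppose $V$ is positive definite and
\[
\Big\|n^{-1}\sum_iV^{-1/2}g_ig_i^TV^{-1/2}-I\Big\|\leq\eta,\qquad \max_i\|V^{-1/2}g_i\|\leq\eta\sqrt n.
\]
Then $|\min(l,C)-\min(n\bar g^TV^{-1}\bar g,C)|\leq\epsilon$.}

Lemma 1 reduces the coverage problem to one about Gaussian matrices. The key to the Gaussian problem is the following inequality.

\claim{Lemma 2}{Let $k\geq2$, $\lambda_1,\dots,\lambda_k\in[0,1]$, $d\in\R^k\setminus\{0\}$ and $\xi\sim N(0,I_k)$. Then
\begin{equation}
\inf_{t\notin\{0,-1\}}\ \sum_{j=1}^k\frac{\{(t+\lambda_j)\xi_j-d_j\}^2}{(1-\lambda_j)t^2+\lambda_j(1+t)^2}\ \st\ \chi^2_{k-1}. \label{key}
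\end{equation}}

The proof compares unions of caps on a sphere, in the tradition of Hotelling (1939). The ranges $t>0$ and $t<-1$ each contribute a cap, and (\ref{key}) would follow at once if the two caps were disjoint. They may overlap. We show that the range $-1<t<0$ always covers the antipodal image of the overlap, which makes up for the loss.

Now let $W$ be a $k\times(s+1)$ Gaussian matrix, $k>s$, such that
\begin{equation}
{\rm cov}(Wb,W\tilde b)=(b^T\Sigma_1\tilde b)A_1+(b^T\Sigma_2\tilde b)A_2 \label{two}
\end{equation}
for all $b,\tilde b\in\R^{s+1}$, where $\Sigma_1,\Sigma_2,A_1,A_2$ are positive semi-definite. Write $V(b)={\rm var}(Wb)$ and
\[
T=\inf\{(Wb)^TV(b)^{-1}Wb:\ V(b)\mbox{ is non-singular}\}.
\]
When $W$ has a non-singular covariance, $T$ is the likelihood ratio statistic for the hypothesis ${\rm rank}\,E(W)\leq s$. It is also the subvector Anderson--Rubin statistic with $s$ nuisance parameters and known covariance.

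\claim{Theorem 1}{Assume (\ref{two}). Suppose $E(W)b_0=0$ for some $b_0$ such that $V(b_0)$ is non-singular and $b_0^T\Sigma_ab_0>0$ for $a=1,2$. Suppose also that the matrix $D$ defined by
\begin{equation}
Db={\rm cov}(Wb,Wb_0)V(b_0)^{-1}Wb_0-Wb \label{D}
\end{equation}
has rank $s$ almost surely, which is automatic if $\Sigma_1$ and $\Sigma_2$ are positive definite. Then
\[
T\ \st\ \chi^2_{k-s}.
\]}

The case $\Sigma_1=\Sigma_2$ is the Gaussian form of the bound of Guggenberger et al.\ (2012). The assumption on $D$ concerns a random matrix and allows $E(W)=0$. The device of conditioning on $D$, which we use in the proof, is that of Moreira (2003) and Kleibergen (2005). Theorem 1 leads to the main result of this section.

\claim{Theorem 2}{Let $g$ be given by (\ref{lin}), and let ${\cal P}_K$ be the set of pairs of populations that each satisfy Conditions 1, 2 and 3. For every $H$ and every $c>0$,
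\begin{equation}
\liminf\ \inf_{{\cal P}_K}P\{l(\pi_0)\leq c\}\ \geq\ P(\chi^2_\nu\leq c). \label{unif}
\end{equation}
For a fixed pair in ${\cal P}_K$ whose Jacobians both have rank $p$, $l(\pi_0)\to\chi^2_\nu$ in distribution. Hence equality holds in (\ref{unif}) for all sufficiently large $K$.}

Thus the critical value that is exact under strong identification is also safe under weak identification. No preliminary test or tuning constant is involved. For $r\leq p$, projection would use $2q$ degrees of freedom, at least $p$ more than $\nu$.

One might expect Theorem 2 to extend to any number of samples. It already fails for three ratios of means. For three samples, define $l(\pi)$ as in (\ref{oel}) with three terms.

\claim{Theorem 3}{Consider three independent samples of size $n$, with $g$ given by (\ref{lin}), $p=q=1$ and $\pi=\theta_1+\theta_2+\theta_3$. For every $c>0$ there are a constant $K$ and a sequence of populations satisfying Conditions 1, 2 and 3 along which
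\[
\limsup_{n\to\infty}P\{l(\pi_0)\leq c\}<P(\chi^2_1\leq c).
\]}

The shortfall in our example is small. It nevertheless shows that Theorems 1 and 2 cannot be extended to three terms.

\section{Two-sample empirical likelihood for nonlinear estimating equations}

We now let $g$ be a general estimating function with $q=p$, and take $\pi_0=\theta_{20}-\theta_{10}$. In this section the two populations are fixed. Each is assumed to satisfy the following conditions, where $\mu(\theta)=E\{g(X,\theta)\}$.\vspace{0.1in}

{\em Condition 4.} $\mu(\theta_0)=0$, and ${\rm var}\{g(X,\theta_0)\}$ is positive definite.

{\em Condition 5.} On a neighbourhood of $\theta_0$, the map $\theta\mapsto g(X,\theta)$ is continuous in mean square, and the components of $g(\cdot,\theta)$ form a Donsker class with a square integrable envelope.

{\em Condition 6.} $\theta_0$ is an isolated zero of $\mu$, and the Brouwer degree of $\mu$ at $\theta_0$ is not zero.\vspace{0.1in}

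Condition 5 covers both smooth estimating functions and those for quantiles. Condition 6 takes the place of the rank condition. It holds if $\mu$ is one-to-one near $\theta_0$, for example if $\mu$ is the gradient of a strictly concave function. For $p=1$ it says that $\mu$ changes sign at an isolated zero.

When the rank condition fails, likelihood ratios often converge to squared distances from cones (Chernoff, 1954; Drton, 2009). Dovonon and Renault (2013) give an example for moment conditions. Conditions 4 to 6 do not ensure that a limiting cone exists, so we bound the distance directly.

Let $G_j$ be the distribution function of $\chi^2_j$, and define
\begin{align}
\Lambda_1(c)&=G_1(c)-\tfrac14\{G_1(c)^2-G_2(c)\}, \label{L1}\\
\Lambda_p(c)&=\tfrac14G_{2p-2}(c)+\tfrac12G_{2p-1}(c)+\tfrac14G_{2p}(c),\qquad p\geq2. \label{Lp}
\end{align}
For $\xi\sim N(0,I_{2p})$, conditioning on the signs of $\xi_1$ and $\xi_2$ shows that these are the distribution functions of
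\begin{equation}
\|\xi\|^2-\max(\xi_1^+,\xi_2^+)^2\qquad\mbox{and}\qquad\|\xi\|^2-(\xi_1^+)^2-(\xi_2^+)^2, \label{cones}
\end{equation}
respectively. The first is the squared distance from $\xi$ to two perpendicular half-lines. The second is the squared distance to a quadrant.

\claim{Lemma 3}{Let $\gamma=(\gamma_1,\gamma_2)$ be a continuous map from a closed ball centred at $0\in\R^p$ into $\R^p\times\R^p$, with image $\Gamma$. Suppose that each $\gamma_a$ has $0$ as its only zero and has non-zero degree there, and that $\|\gamma\|\geq R$ on the boundary of the ball. Then for $\xi\sim N(0,I_{2p})$ and $c>0$,
\[
P\{\dist^2(\xi,\Gamma)\leq c\}\geq\Lambda_p(c)-P(\|\xi\|\geq R).
\]}

Theorem 4 below shows that $\Lambda_p$ is exactly the least favourable limit of the OEL.

\claim{Theorem 4}{Let $q=p$ and $\pi_0=\theta_{20}-\theta_{10}$. If both populations satisfy Conditions 4, 5 and 6, then for every $c>0$,
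\[
\liminf P\{l(\pi_0)\leq c\}\geq\Lambda_p(c).
\]
For every $p$ there are an estimating function and two populations satisfying these conditions such that $P\{l(\pi_0)\leq c\}\to\Lambda_p(c)$ for all $c>0$ as $n_1=n_2\to\infty$. This estimating function is twice continuously differentiable in $\theta$ and is the gradient of a strictly concave function.}

Hence the $(1-\alpha)$th quantile of $\Lambda_p$ is the smallest constant critical value that is asymptotically valid for all such problems. For $p=1$ it is close to the usual one. For $p\geq2$ the mean of $\Lambda_p$ is $2p-1$, so in the worst case profiling out $p$ parameters removes only one degree of freedom on average.

We have $\Lambda_p(c)<G_p(c)$ for all $c>0$, and the example in Theorem 4 satisfies Conditions 1 to 4 of Tsao and Wu (2014). The chi-square limit in their Theorem 1 therefore needs a further assumption, such as full rank, even when $q=p$. The loss of coverage is of first order, so a Bartlett correction with a bounded factor cannot remove it.

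\section{Applications and numerical comparison}

\subsection{Application 1: Comparing two regression models with weak instruments}

Suppose each population follows a linear model with $p$ coefficients and $q=p$ instruments, and that Conditions 1 to 3 hold. Exogenous regressors, including the intercept, serve as their own instruments. They make $\Sigma$ singular, which Condition 3 allows.

By Theorem 2, the OEL region for the difference between the coefficient vectors may be calibrated by $\chi^2_p$, whatever the strength of the instruments. For $p=2$ and the 95\% level the critical value is 5.99, against 9.49 for projection.

For the difference in a single coefficient, the calibration is $\chi^2_1$, although $2p-1$ possibly unidentified parameters are profiled out. Applying the bound of Guggenberger et al.\ (2012) to each sample and then projecting gives $\chi^2_2$. The 95\% critical value thus falls from 5.99 to 3.84, which shortens the interval by about 20\% when the instruments are strong. When they are weak the region may be unbounded, as it must be for a valid method (Dufour, 1997).

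Condition 3 is automatic in both applications of Tsao and Wu (2014). The Gini equation of Peng (2011) has the form (\ref{lin}) with $z=1$. For least squares, $z=x$ and $u=(\varepsilon,0^T)^T$, so any heteroscedasticity is allowed.

\subsection{Application 2: Comparing two quantiles}

For the $\tau$th quantile, $0<\tau<1$, take $g(X,\theta)=1\{X\leq\theta\}-\tau$. In this case the bound of Theorem 4 is uniform, and it needs neither a density nor a unique quantile.

\claim{Corollary 1}{For the difference between two $\tau$th quantiles and every $c>0$,
\[
\liminf\ \inf P\{l(\pi_0)\leq c\}=\Lambda_1(c),
\]
where the infimum is over all pairs of continuous distributions and all choices of their $\tau$th quantiles.}

Table 1 gives $\Lambda_p(c)$ at the usual $\chi^2_p$ critical values. For $p=1$, raising the critical value from 3.84 to 4.25 restores 95\% coverage. In regular cases this lengthens the interval by about 5\%, whereas the projection value 5.99 lengthens it by about 25\%.

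\begin{table}[ht]
\centering
\caption{Worst-case limiting coverage (\%) of the OEL region under Conditions 4 to 6, evaluated from (\ref{L1}) and (\ref{Lp})}
\vspace{0.05in}
\begin{tabular}{cccc}
$p$ & 90\% level & 95\% level & 99\% level\\ \hline
1 & 88.3 & 93.8 & 98.6\\
2 & 79.1 & 88.2 & 97.0\\
3 & 71.5 & 82.9 & 95.2\\ \hline
\end{tabular}
\end{table}

\section{Appendix}

The results are proved in the order in which they were stated.

\pf{Lemma 1}
We may take $V=I$. Put $Q=n\|\bar g\|^2$, and let $o(1)$ denote terms that tend to zero with $\eta$, uniformly in the $g_i$.

Suppose $Q\leq C$. Let $S=n^{-1}\sum_ig_ig_i^T-\bar g\bar g^T=I+o(1)$ and $v_i=\bar g^TS^{-1}(g_i-\bar g)$. Then $\sum_iv_i=0$, $\max_i|v_i|=o(1)$ and $\sum_iv_i^2=Q+o(1)$. The weights $p_i=(1-v_i)/n$ satisfy $\sum_ip_ig_i=0$. Hence $l\leq-2\sum_i\log(1-v_i)=Q+o(1)$.

For the lower bound, let $Q$ be arbitrary. Put $\kappa=\min\{1,(C/Q)^{1/2}\}$ and $\lambda=\kappa\bar g$. Then $n\|\lambda\|^2\leq C$ and $\max_i|\lambda^Tg_i|=o(1)$. For any feasible weights, Jensen's inequality gives $\sum_i\log\{np_i(1+\lambda^Tg_i)\}\leq0$. Therefore
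\[
l\geq2\sum_i\log(1+\lambda^Tg_i)=(2\kappa-\kappa^2)Q+o(1)\geq\min(Q,C)+o(1).\quad\Box
\]

\pf{Lemma 2}
Step 1. The denominator in (\ref{key}) is
\[
V_j(t)=(t+\lambda_j)^2+\lambda_j(1-\lambda_j).
\]
So a term with $d_j=0$ is at most $\xi_j^2$. Let $J=\{j:d_j\neq0\}$ and
\[
L(t)=\sum_{j\in J}\Big[\xi_j^2-\frac{\{(t+\lambda_j)\xi_j-d_j\}^2}{V_j(t)}\Big],\qquad L^*=\sup_{t\notin\{0,-1\}}L(t).
\]
It suffices to prove $\|\xi\|^2-L^*\st\chi^2_{k-1}$. Letting $t\to\infty$ shows that $L^*\geq0$. Define $w(t)$ by $w_j(t)=d_j/(t+\lambda_j)$ for $j\in J$ and $w_j(t)=0$ otherwise. Since $V_j(t)\geq(t+\lambda_j)^2$,
\begin{equation}
L(t)\geq2\xi^Tw(t)-\|w(t)\|^2 \label{cap}
\end{equation}
wherever both sides are defined.

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest $\lambda_j$ with $j\in J$. If they are equal, $w(t)$ runs through all but finitely many multiples of $d$. Then $L^*\geq(\xi^Td)^2/\|d\|^2$ and the result follows.

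Otherwise, replace $\lambda_j(1-\lambda_j)$ in $V_j$ by $(\lambda_j-\lambda_-)(\lambda_+-\lambda_j)$, $j\in J$. This does not increase $L(t)$. The new function has the original form after the substitution
\[
(\lambda_j,\ t,\ d_j)\mapsto(\lambda_j-\lambda_-,\ t+\lambda_-,\ d_j)/(\lambda_+-\lambda_-).
\]
By continuity, omitting finitely many values of $t$ does not change the supremum. We may therefore assume $\lambda_-=0$ and $\lambda_+=1$.

\vspace{0.1in}\noindent
Step 2. Fix $t>0$ or $t<-1$, and put $w=w(t)$, $\tau=1+2t$ and $t^*=-t/\tau$. Then $|\tau|>1$ and $-1<t^*<0$. We claim that
\begin{equation}
L(t^*)\geq\tau^2(-2\xi^Tw-\|w\|^2)+4\tau\,\xi^Td. \label{refl}
\end{equation}
Since $1+t^*=(1+t)/\tau$, we have $V_j(t^*)=V_j(t)/\tau^2$. Using $d_j=(t+\lambda_j)w_j$, we also have
\[
\tau\{(t^*+\lambda_j)\xi_j-d_j\}=\lambda_j(1+t)(\xi_j-\tau w_j)-(1-\lambda_j)t(\xi_j+\tau w_j).
\]
By the Cauchy--Schwarz inequality,
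\begin{align*}
\frac{\{(t^*+\lambda_j)\xi_j-d_j\}^2}{V_j(t^*)}
&\leq\lambda_j(\xi_j-\tau w_j)^2+(1-\lambda_j)(\xi_j+\tau w_j)^2\\
&=\xi_j^2-2\tau(2\lambda_j-1)\xi_jw_j+\tau^2w_j^2.
\end{align*}
Substituting $(2\lambda_j-1)w_j=2d_j-\tau w_j$ and summing over $J$ gives (\ref{refl}).

\vspace{0.1in}\noindent
Step 3. Fix $c>0$ and condition on $\|\xi\|=\rho$, writing $P_\rho$ for the uniform law on this sphere. If $\rho^2\leq c$, then $\|\xi\|^2-L^*\leq c$. Otherwise put $\sigma=(\rho^2-c)^{1/2}$.

The norm $\|w(t)\|$ tends to infinity as $t\downarrow0$ and as $t\uparrow-1$, and to zero as $|t|\to\infty$. So there are $t_+>0$ and $t_-<-1$ with $\|w(t_\pm)\|=\sigma$. Let
\[
C_\pm=\{\xi:\ \xi^Tw(t_\pm)\geq\sigma^2\}.
\]
By (\ref{cap}), $L^*\geq\sigma^2$ on $C_+\cup C_-$.

Now suppose $-\xi\in C_+\cap C_-$, so that $\xi\notin C_+\cup C_-$. The numbers $1+2t_+$ and $1+2t_-$ have opposite signs, so $\tau\,\xi^Td\geq0$ for one of them. With that choice, (\ref{refl}) gives $L^*\geq\tau^2\sigma^2\geq\sigma^2$. Since $P_\rho$ is invariant under orthogonal maps,
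\begin{align*}
P_\rho(L^*\geq\sigma^2)&\geq P_\rho(C_+\cup C_-)+P_\rho(C_+\cap C_-)\\
&=P_\rho(C_+)+P_\rho(C_-)=P_\rho(\xi_1^2\geq\sigma^2).
\end{align*}
That is, $P_\rho(\|\xi\|^2-L^*\leq c)\geq P_\rho(\|\xi\|^2-\xi_1^2\leq c)$. Integrating over $\rho$ proves the lemma. $\Box$

\pf{Theorem 1}
After moving scalar factors between $\Sigma_a$ and $A_a$, and multiplying $W$ by $V(b_0)^{-1/2}$, we may assume that $b_0^T\Sigma_ab_0=1$ and $A_1+A_2=I$. Put $\xi=Wb_0\sim N(0,I_k)$ and $\beta_a(b)=b_0^T\Sigma_ab$. By (\ref{D}) and the Cauchy--Schwarz inequality,
\begin{equation}
\begin{split}
Wb&=\{\beta_1(b)A_1+\beta_2(b)A_2\}\xi-Db,\\
V(b)&\succeq\beta_1(b)^2A_1+\beta_2(b)^2A_2.
\end{split} \label{dec}
\end{equation}
The matrix $D$ is uncorrelated with $\xi$, hence independent of it, and $Db_0=0$. If $\Sigma_1$ and $\Sigma_2$ are positive definite, then $W$ has a density. So does the restriction of $D$ to a complement of $b_0$, which justifies the claim about the rank.

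We condition on $D$, whose kernel is spanned by $b_0$. Let
\[
{\cal N}=\{b:\ \beta_1(b)=\beta_2(b)=0\}.
\]
Since $b_0\notin{\cal N}$, the matrix $D$ is one-to-one on ${\cal N}$.

Suppose first that $\beta_1=\beta_2$. Then ${\cal N}$ has dimension $s$. Taking $b\in b_0+{\cal N}$ in (\ref{dec}) gives $T\leq\dist^2(\xi,D{\cal N})$, and the right side is $\chi^2_{k-s}$.

Otherwise $\beta_1$ and $\beta_2$ are linearly independent, since both equal one at $b_0$. Then ${\cal N}$ has dimension $s-1$. Choose $b_1$ with $\beta_1(b_1)=0$ and $\beta_2(b_1)=1$. For $b=tb_0+b_1+e$ with $e\in{\cal N}$ and $t\notin\{0,-1\}$, (\ref{dec}) becomes
\[
Wb=(tI+A_2)\xi-Db_1-De,\qquad V(b)\succeq U_t=t^2A_1+(1+t)^2A_2,
\]
and $U_t$ is positive definite. Let the columns of $B$ be an orthonormal basis of $(D{\cal N})^\perp$, chosen so that $B^TA_2B={\rm diag}(\lambda_j)$. There are $k-s+1$ columns, and $\lambda_j\in[0,1]$. The generalized least squares identity states that for any vector $y$,
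\[
\min_{e\in{\cal N}}(y-De)^TU_t^{-1}(y-De)=y^TB(B^TU_tB)^{-1}B^Ty.
\]
Apply it with $y=(tI+A_2)\xi-Db_1$. It shows that $T$ is at most the left side of (\ref{key}), with $\xi$ replaced by $B^T\xi$ and with
\[
d=B^TDb_1-B^TA_2(I-BB^T)\xi.
\]
Here $B^TDb_1\neq0$ because $D$ has rank $s$. So $d$ is Gaussian with non-zero mean, and $d\neq0$ almost surely. Given $D$ and $(I-BB^T)\xi$, the vector $B^T\xi$ is $N(0,I_{k-s+1})$. Lemma 2 now gives $T\st\chi^2_{k-s}$. $\Box$

\pf{Theorem 2}
It is enough to prove the lower bound along an arbitrary sequence of sample sizes and of pairs in ${\cal P}_K$, and we may pass to subsequences. We omit the index $a$ when discussing one sample.

\vspace{0.1in}\noindent
Step 1. For $b=(t,\delta^T)^T\neq0$, put $g_i[b]=z_i(t\varepsilon_i+x_i^T\delta)$. Let $\bar g[b]$ be the average of these vectors, $\Omega(b)$ their population second moment matrix, and $l[b]$ their empirical log-likelihood ratio. Then $l[b]$ is unchanged when $b$ is rescaled, and it equals $l_a(\theta_{a0}-\delta)$ when $t=1$.

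By Condition 1, $\sup_{\|b\|=1}\|g_i[b]\|$ has a uniformly bounded third moment. Hence its maximum over $i$ is $o_p(\sqrt n)$, and the sample second moment matrix is $\Omega(b)+o_p(1)$ uniformly over unit vectors $b$. By Condition 2 and Lemma 1, for each $C$,
\begin{equation}
\sup_{\|b\|=1}\big|\min(l[b],C)-\min(n\,\bar g[b]^T\Omega(b)^{-1}\bar g[b],C)\big|=o_p(1). \label{quad}
\end{equation}

Let $\hat Z=n^{-1/2}\sum_iz_iu_i^T$, which has mean zero. Let $Z$ be a centred Gaussian matrix with the same covariance, so that ${\rm cov}(Zb,Z\tilde b)=(b^T\Sigma\tilde b)A$. Conditions 1 and 2 bound $\Pi$, and hence the third moment of $\|zu^T\|$. Along a subsequence the covariances converge, and by Lyapunov's theorem $\hat Z$ and $Z$ have the same limiting law. We can thus realize them on one probability space, independently for the two samples, with $\hat Z-Z=o_p(1)$. Define
\[
W=\sqrt n\,\big(0,\ E(zz^T)\Pi\big)+Z,\qquad Q(b)=\frac{(Wb)^TA^{-1}Wb}{b^T\Sigma b}\quad\mbox{for }b^T\Sigma b>0.
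\]
With $e_0=(1,0,\dots,0)^T$, Condition 2 shows that $A$ is positive definite and $e_0^T\Sigma e_0>0$.

The next statements hold uniformly over unit vectors $b$ with $Q(b)\leq c$. We have $Wb=O(1)$ and $Zb=O_p(1)$, so $\sqrt n\,\Pi\delta=O_p(1)$. Since $t\varepsilon+x^T\delta=u^Tb+z^T\Pi\delta$, it follows that $\Omega(b)=(b^T\Sigma b)A+o_p(1)$ and
\[
\sqrt n\,\bar g[b]-Wb=\Big\{n^{-1}\sum_iz_iz_i^T-E(zz^T)\Big\}\sqrt n\,\Pi\delta+(\hat Z-Z)b=o_p(1).
\]
By (\ref{quad}) and $\Omega(b)\succeq K^{-1}I$,
\begin{equation}
l[b]\leq Q(b)+o_p(1)\quad\mbox{uniformly over }\{b:\ b^T\Sigma b>0,\ Q(b)\leq c\}. \label{upper}
\end{equation}

\noindent
Step 2. We show that $W$ is almost surely one-to-one on the $p$-dimensional space ${\cal E}=\{b:e_0^T\Sigma b=0\}$. This space contains $\ker\Sigma$. On $\ker\Sigma$ we have $Wb=\sqrt n\,E(zz^T)\Pi\delta$. If this is zero, then $\Omega(b)=(b^T\Sigma b)A=0$, and Condition 2 forces $b=0$. So $W$ is non-random and one-to-one on $\ker\Sigma$. On a complement of $\ker\Sigma$ in ${\cal E}$, it has a Gaussian density. Since $q\geq p$, the claim follows.

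Let $D_a$ be defined from $W_a$ and $e_0$ as in (\ref{D}). It vanishes at $e_0$ and equals $-W_a$ on ${\cal E}$. Its kernel is therefore almost surely spanned by $e_0$.

\vspace{0.1in}\noindent
Step 3. Let $s=2p-r$. Choose $p\times s$ matrices $N_1$ and $N_2$ such that the columns of $(N_1^T,N_2^T)^T$ form a basis of $\ker H$, and put $R_a={\rm diag}(1,N_a)$. Stack $W_1R_1$ and $W_2R_2$ into one $2q\times(s+1)$ matrix. Its covariance has the form (\ref{two}), with the pairs
\[
R_1^T\Sigma_1R_1,\ \ {\rm diag}(A_1,0)\qquad\mbox{and}\qquad R_2^T\Sigma_2R_2,\ \ {\rm diag}(0,A_2).
\]
Take $b_0=(1,0,\dots,0)^T$. The matrix (\ref{D}) is obtained by stacking $D_1R_1$ and $D_2R_2$, and by Step 2 it has rank $s$. Theorem 1 gives
\[
T=\inf_b\{Q_1(R_1b)+Q_2(R_2b)\}\ \st\ \chi^2_\nu,
\]
where the infimum is over the open set on which both terms are defined. By continuity and scale invariance, we may restrict $b$ to the form $(1,\psi^T)^T$. The values $\theta_a=\theta_{a0}-N_a\psi$ satisfy the constraint in (\ref{oel}) at $\pi_0$. So (\ref{upper}) shows that $P\{T<c-\eta,\ l(\pi_0)>c\}\to0$ for every $\eta>0$. Letting $\eta\to0$ proves (\ref{unif}).

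\vspace{0.1in}\noindent
Step 4. Fix a pair for which $J_a=E(zx^T)$ has rank $p$ in both populations. By (\ref{quad}), $l_a(\theta_{a0}-\delta)\leq C$ implies $\|J_a\delta\|=O_p(n_a^{-1/2})(1+\|\delta\|)$, and hence $\delta=O_p(n_a^{-1/2})$. For $\delta$ of this order,
\[
l_a(\theta_{a0}-\delta)=\|\Omega_a(e_0)^{-1/2}(\hat Z_ae_0+\sqrt{n_a}\,J_a\delta)\|^2+o_p(1).
\]
Up to $o_p(1)$, $l(\pi_0)$ is thus the squared distance from an asymptotically $N(0,I_{2q})$ vector to a non-random subspace of dimension $s$. So it converges to $\chi^2_\nu$. Such pairs belong to ${\cal P}_K$ for large $K$: take $z$ and $\varepsilon$ independent and standard normal, and let $x$ be the first $p$ components of $z$. $\Box$

\pf{Theorem 3}
Step 1. In each population take $z=1$, $y=\varepsilon$ and
\[
x=(\kappa\sqrt n)^{-1}+\varepsilon+\eta\zeta,
\]
where $\varepsilon$ and $\zeta$ are independent standard normal variables and $\kappa,\eta>0$. Then $\theta_{a0}=0$, and Conditions 1 to 3 hold with a $K$ that depends only on $\kappa$ and $\eta$.

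By (\ref{quad}), $l(0)$ converges in distribution to $T_\eta$, defined as follows. It is the squared distance from a standard normal vector $(\xi,\xi')\in\R^3\times\R^3$ to the set of $(w,w')$ such that
\[
w_a=\theta_a(\kappa^{-1}+w_a+\eta w'_a),\qquad a=1,2,3,
\]
for some $\theta_a$ with sum zero. Every such point satisfies
\[
\sum_aw_a\prod_{a'\neq a}(1+\kappa w_{a'}+\kappa\eta w'_{a'})=0.
\]
By compactness, $\liminf_{\eta\to0}T_\eta\geq\dist^2(\xi,{\cal S})$, where ${\cal S}$ is the surface
\begin{equation}
w_1+w_2+w_3+2\kappa(w_1w_2+w_1w_3+w_2w_3)+3\kappa^2w_1w_2w_3=0. \label{surf}
\end{equation}
Put $t=\sqrt c$, and let $\Phi$ and $\phi$ be the standard normal distribution and density functions. We shall prove that, as $\kappa\to0$,
\begin{equation}
P\{\dist(\xi,{\cal S})\leq t\}=2\Phi(t)-1-\tfrac83\,t\phi(t)\kappa^4+o(\kappa^4). \label{four}
\end{equation}
The theorem then follows from Fatou's lemma, on choosing first $\kappa$ and then $\eta$ small.

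\vspace{0.1in}\noindent
Step 2. We may discard the event $\|\xi\|>\log(1/\kappa)$, whose probability is smaller than any power of $\kappa$. By the implicit function theorem, within a distance of order $1/\kappa$ from the origin, ${\cal S}$ is the graph of an analytic function $h$ over the plane $w_1+w_2+w_3=0$.

Write $w=v+m(1,1,1)^T$ with $v$ in this plane, so that $h=\sqrt3\,m$. In suitable polar coordinates $(\rho,\omega)$ for $v$, we have $v_1v_2v_3=\rho^3\cos3\omega/(3\sqrt6)$. Equation (\ref{surf}) reads
\[
3m+\kappa(6m^2-\rho^2)+3\kappa^2(v_1v_2v_3-m\rho^2/2+m^3)=0,
\]
and solving it gives
\[
h=\frac{\kappa\rho^2}{\sqrt3}-\frac{\kappa^2\rho^3\cos3\omega}{3\sqrt2}-\frac{\kappa^3\rho^4}{6\sqrt3}+O(\kappa^4\rho^5).
\]
We compare ${\cal S}$ with the osculating sphere of radius $R=\sqrt3/(2\kappa)$, whose graph is
\[
h_0=\frac{\kappa\rho^2}{\sqrt3}+\frac{\kappa^3\rho^4}{3\sqrt3}+O(\kappa^5\rho^6).
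\]
Given $\|\xi\|=\varrho$ with $t\leq\varrho\leq2R-t$, the cosine of the angle between $\xi$ and the centre of this sphere is uniform on $[-1,1]$. The point $\xi$ is within $t$ of the sphere exactly when this cosine lies in a subinterval of length $2t/\varrho$. The same is true for a plane through the origin. Hence the probability in (\ref{four}), computed for the sphere, is $2\Phi(t)-1+o(\kappa^4)$.

\vspace{0.1in}\noindent
Step 3. On the range considered, $h$ and its derivatives of any fixed order are $O\{\kappa\log^2(1/\kappa)\}$. The upper parallel surface at distance $t$ consists of the points
\[
(v,h)+t(-\nabla h,1)/(1+\|\nabla h\|^2)^{1/2}.
\]
Taylor expansion shows that it is the graph of
\[
U[h]=t+h+\tfrac12t\|\nabla h\|^2+P_3[h]+P_4[h]+o(\kappa^4),
\]
where $P_j$ is a homogeneous polynomial of degree $j$ in the derivatives of $h$. The lower parallel surface is the graph of $-U[-h]$. The probability of lying between them is
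\[
E\{\Phi(U[h])+\Phi(U[-h])\}-1,
\]
where $v$ is standard normal in the plane. Terms of odd degree in $h$ cancel, and we are left with
\[
2\Phi(t)-1+t\phi(t)\,{\cal B}(h,h)+E(\tilde P_4[h])+o(\kappa^4).
\]
Here ${\cal B}(f,\tilde f)=E(\nabla f^T\nabla\tilde f-f\tilde f)$, and $\tilde P_4$ is homogeneous of degree four in $h$ and its derivatives.

The same formula holds for $h_0$. The quartic terms for $h$ and $h_0$ agree up to $o(\kappa^4)$, because the two functions have the same leading term. From $E\rho^4=8$ and $E\rho^6=48$ we get
\begin{gather*}
{\cal B}(\rho^2,\rho^4)=16,\qquad{\cal B}(\rho^2,\rho^3\cos3\omega)=0,\\
{\cal B}(\rho^3\cos3\omega,\rho^3\cos3\omega)=48.
\end{gather*}
Therefore
\[
{\cal B}(h,h)-{\cal B}(h_0,h_0)=\Big(\frac{48}{18}-\frac{2\cdot16}{\sqrt3\cdot2\sqrt3}\Big)\kappa^4+o(\kappa^4)=-\frac83\kappa^4+o(\kappa^4).
\]
Together with Step 2 this proves (\ref{four}). $\Box$

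\pf{Lemma 3}
Step 1. Fix $0<\sigma<R$. We find a set $S\subset\Gamma$ on the sphere of radius $\sigma$ that contains two points with non-positive inner product, and that is connected if $p\geq2$.

Let $U$ be the component of $\{\|\gamma\|<\sigma\}$ that contains $0$. Let $M$ be the union of $\bar U$ and the bounded components of its complement. Then $M$ is compact and connected, lies inside the ball, and has $0$ in its interior. Also $\partial M\subset\partial U$, so $\|\gamma\|=\sigma$ on $\partial M$. Put $S=\gamma(\partial M)$.

The space $\R^p$ is unicoherent: if it is the union of two closed connected sets, their intersection is connected (Kuratowski, 1968). For $p\geq2$ the complement of $M$ is connected. Applying unicoherence to $M$ and the closure of its complement shows that $\partial M$, and hence $S$, is connected.

If $\gamma_a(\partial M)$ lay in an open half-space bounded by a hyperplane through $0$, the degree of $\gamma_a$ on the interior of $M$ would be zero. So $0$ is in the convex hull of $\gamma_a(\partial M)$ for $a=1,2$. The convex hull of $S$ thus contains a point $(0,y)$ and a point $(x,0)$. Their inner product is zero, and it is an average of inner products of points of $S$. Hence one of the latter is non-positive.

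\vspace{0.1in}\noindent
Step 2. Condition on $\|\xi\|=\rho<R$. If $\rho^2\leq c$, then $\dist^2(\xi,\Gamma)\leq c$ because $0\in\Gamma$. Otherwise take $S$ as in Step 1 with $\sigma^2=\rho^2-c$. Then $\dist^2(\xi,\Gamma)\leq c$ on the event
\[
{\cal A}=\{\xi^Tw\geq\sigma^2\mbox{ for some }w\in S\}.
\]

For $p=1$, ${\cal A}$ contains two equal arcs whose centres are at least a right angle apart. Their union is shortest when the angle is a right angle. Hence
\[
P_\rho({\cal A})\geq P_\rho\{\max(\xi_1,\xi_2)\geq\sigma\}.
\]

For $p\geq2$, rotate so that one of the two points is $\sigma e_1$. By connectedness, for each $\omega\in[0,\pi/2]$ the set $S$ contains a point $\sigma(e_1\cos\omega+v_\omega\sin\omega)$, where $v_\omega$ is a unit vector orthogonal to $e_1$. Given $\xi_1$, the variable $\xi^Tv_\omega$ has the same law as $\xi_2$. Hence
\[
P_\rho({\cal A}\mid\xi_1)\geq\sup_{0\leq\omega\leq\pi/2}P_\rho(\xi_1\cos\omega+\xi_2\sin\omega\geq\sigma\mid\xi_1).
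\]
For fixed $\xi_1$, the events on the right are increasing sets in $\xi_2$, so they are nested. The supremum is therefore the probability of their union, which is the event $\{(\xi_1^+)^2+(\xi_2^+)^2\geq\sigma^2\}$.

In both cases, integrating over $\rho<R$ and using (\ref{cones}) proves the lemma. $\Box$

\pf{Theorem 4}
Let $V_a$ be the variance in Condition 4 and $\bar g_a(\theta)$ the sample average of $g$ in sample $a$. Put
\[
\hat\xi_a=\sqrt{n_a}\,V_a^{-1/2}\bar g_a(\theta_{a0}),\qquad\gamma_a(\delta)=-\sqrt{n_a}\,V_a^{-1/2}\mu_a(\theta_{a0}+\delta).
\]
Each $\mu_a$ is continuous and has an isolated zero. So we can let $\epsilon\to0$ slowly enough with the sample sizes that $R=\min_{\|\delta\|=\epsilon}\|\gamma(\delta)\|\to\infty$. Let $\Gamma$ be the image of $\{\|\delta\|\leq\epsilon\}$.

Condition 5 gives asymptotic equicontinuity and a uniform law of large numbers for $gg^T$ (van der Vaart and Wellner, 1996). Thus, uniformly for $\|\delta\|\leq\epsilon$,
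\[
\sqrt{n_a}\,V_a^{-1/2}\bar g_a(\theta_{a0}+\delta)=\hat\xi_a-\gamma_a(\delta)+o_p(1),
\]
the sample second moment matrix is $V_a+o_p(1)$, and the largest $\|g\|$ in the sample is $o_p(\sqrt{n_a})$. By Lemma 1, on the same range and for each $C$,
\begin{equation}
\min\Big\{\sum_al_a(\theta_{a0}+\delta),\,C\Big\}=\min\{\|\hat\xi-\gamma(\delta)\|^2,\,C\}+o_p(1). \label{local}
\end{equation}
Hence $l(\pi_0)\leq\dist^2(\hat\xi,\Gamma)+o_p(1)$. Since $\hat\xi\to N(0,I_{2p})$ in distribution and the distance to any set is 1-Lipschitz, we may replace $\hat\xi$ by a standard normal vector. Lemma 3 and the continuity of $\Lambda_p$ give the lower bound.

For the example, write $\theta=(t,\vartheta)\in\R\times\R^{p-1}$, with $\vartheta$ absent if $p=1$. The function
\[
F(\theta)=\{(t+\|\vartheta\|^2)^+\}^4+\|\theta\|^8
\]
is strictly convex and three times continuously differentiable, and $\nabla F(0)=0$. Let $X=(\zeta,e)$ with $\zeta\sim N(0,I_p)$, where $e=1$ in the first population and $e=-1$ in the second. Take
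\[
g(X,\theta)=\zeta-e\,\nabla F(e\theta).
\]
Conditions 4 to 6 hold with $\theta_{10}=\theta_{20}=0$. Let $n_1=n_2=n$.

Here $l_a(\theta)$ is the empirical log-likelihood ratio for the mean of $\zeta$, evaluated at $e\nabla F(e\theta)$. That ratio is convex in the mean, so by Lemma 1 it is at most $C$ only within $O_p(n^{-1/2})$ of zero. Also $\|\nabla F\|$ is bounded away from zero outside any neighbourhood of $0$. It follows that (\ref{local}) holds uniformly on $\R^p$, and so
\[
l(0)=\dist^2(\hat\xi,\sqrt n\,\Gamma_0)+o_p(1),\qquad\Gamma_0=\{(\nabla F(\theta),-\nabla F(-\theta)):\theta\in\R^p\}.
\]

Put $v_\pm=(\pm t+\|\vartheta\|^2)^+$. For small $\theta$ we have $\max(v_+,v_-)\geq\|\theta\|^2$, while the gradient of $\|\theta\|^8$ is $O(\|\theta\|^7)$. Thus, as $\theta\to0$,
\[
(\nabla F(\theta),-\nabla F(-\theta))=4(v_+^3e_1,\,-v_-^3e_1)+o(v_+^3+v_-^3).
\]
For $p\geq2$, $(v_+,v_-)$ takes every small value in $[0,\infty)^2$. For $p=1$, it takes exactly those values with $v_+v_-=0$. So $\sqrt n\,\Gamma_0$ converges on bounded sets to a quadrant if $p\geq2$, and to two perpendicular half-lines if $p=1$. By (\ref{cones}), the limiting distribution function of $l(0)$ is $\Lambda_p$. $\Box$

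\pf{Corollary 1}
Take any sequence of pairs of continuous distribution functions $F_1,F_2$, and put
\[
\gamma_a(\delta)=-\sqrt{n_a}\,\{F_a(\theta_{a0}+\delta)-\tau\}/\{\tau(1-\tau)\}^{1/2}.
\]
Where $\|\gamma(\delta)\|\leq R$ for a fixed $R$, both $F_a(\theta_{a0}+\delta)$ tend to $\tau$. The probability integral transform and the equicontinuity of the uniform empirical process then give (\ref{local}) on this range.

Both $\gamma_a$ are continuous and non-increasing, vanish at $0$, and have limits of order $\sqrt{n_a}$ at $\pm\infty$. For large samples, each circle of radius less than $R$ therefore meets the curve $\gamma$ in two opposite closed quadrants. The two points have non-positive inner product, which is all that Step 2 in the proof of Lemma 3 uses. Letting $R\to\infty$ gives the lower bound.

For equality, take $n_1=n_2$ and, near $\theta=0$,
\[
F_1(\theta)=\tau+\theta^+-(\theta^-)^2,\qquad F_2(\theta)=\tau+(\theta^+)^2-\theta^-,
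\]
where $\theta^-=\max(-\theta,0)$. Each $l_a(\theta)$ is a binomial likelihood ratio, so it is bounded only where $F_a(\theta)-\tau=O_p(n_a^{-1/2})$. Hence (\ref{local}) determines the limit of $l(0)$. The curve $\gamma$ converges on bounded sets to two perpendicular half-lines, so the limit is $\Lambda_1$. $\Box$

\vspace{0.15in}\noindent
{\em Remark.} All results here are of first order and concern the OEL. We have not studied the Bartlett corrected or extended empirical likelihood under weak identification. Theorem 1 treats a mean matrix with one null vector, which corresponds to a single response in (\ref{lin}). A system with several responses would need the bound $\chi^2_{(k-j)(s+1-j)}$ for the hypothesis ${\rm rank}\,E(W)\leq j$ with $j<s$. We do not know whether that bound holds under (\ref{two}).

\vspace{0.3in}\noindent{\bf References}

\begin{list}{}{\leftmargin=0.25in\itemindent=-0.25in\itemsep=0pt}
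\small
\item Andrews, D.W.K. (2017). Identification-robust subvector inference. Cowles Foundation Discussion Paper, Yale University.
\item Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. {\em Econometrica} 84, 1249--1264.
\item Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. {\em J. Econometrics} 164, 239--251.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. {\em Ann. Math. Statist.} 25, 573--578.
\item Dovonon, P. and Renault, E. (2013). Testing for common conditionally heteroskedastic factors. {\em Econometrica} 81, 2561--2586.
\item Drton, M. (2009). Likelihood ratio tests and singularities. {\em Ann. Statist.} 37, 979--1012.
\item Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. {\em Econometrica} 65, 1365--1387.
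\item Dufour, J.-M. and Taamouti, M. (2005). Projection-based statistical inference in linear structural models with possibly weak instruments. {\em Econometrica} 73, 1351--1365.
\item Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. {\em Quant. Econ.} 10, 487--526.
\item Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2024). A powerful subvector Anderson--Rubin test in linear instrumental variables regression with conditional heteroskedasticity. {\em Econometric Theory} 40; arXiv:2103.11371.
\item Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012). On the asymptotic sizes of subset Anderson--Rubin and Lagrange multiplier tests in linear instrumental variables regression. {\em Econometrica} 80, 2649--2666.
\item Guggenberger, P. and Smith, R.J. (2005). Generalized empirical likelihood estimators and tests under partial, weak, and strong identification. {\em Econometric Theory} 21, 667--709.
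\item Hoekstra, J. and Windmeijer, F. (2026). Best feasible conditional critical values for a more powerful subvector Anderson--Rubin test. arXiv:2601.17843.
\item Hotelling, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. {\em Amer. J. Math.} 61, 440--460.
\item Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. {\em Econometrica} 73, 1103--1123.
\item Kuratowski, K. (1968). {\em Topology}, Vol.\ II. Academic Press, New York.
\item Lee, J.H. (2015). Asymptotic sizes of subset Anderson--Rubin tests with weakly identified parameters and general covariance structure. Working paper, MIT.
\item Moreira, M.J. (2003). A conditional likelihood ratio test for structural models. {\em Econometrica} 71, 1027--1048.
\item Owen, A.B. (1990). Empirical likelihood ratio confidence regions. {\em Ann. Statist.} 18, 90--120.
\item Owen, A.B. (2001). {\em Empirical Likelihood}. Chapman and Hall/CRC, Boca Raton.
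\item Peng, L. (2011). Empirical likelihood methods for the Gini index. {\em Aust. N. Z. J. Stat.} 53, 131--139.
\item Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. {\em Ann. Statist.} 22, 300--325.
\item Qin, Y. and Zhao, L. (2000). Empirical likelihood ratio confidence intervals for various differences of two populations. {\em Systems Sci. Math. Sci.} 13, 23--30.
\item Tsao, M. and Wu, F. (2014). Two-sample extended empirical likelihood for estimating equations. arXiv:1412.7206.
\item van der Vaart, A.W. and Wellner, J.A. (1996). {\em Weak Convergence and Empirical Processes}. Springer, New York.
\item Zi, X., Zou, C. and Liu, Y. (2012). Two-sample empirical likelihood method for difference between coefficients in linear regression model. {\em Statist. Papers} 53, 83--93.
\end{list}

\end{document}
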